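\documentclass[a4paper,10pt,twocolumn]{article}
\usepackage[top=3cm,bottom=3cm,left=1.5cm,right=1.5cm]{geometry}
\usepackage{times}
\usepackage{amsthm,amsfonts,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\On}{\mathrm{O}}
\newcommand{\IG}{\mathrm{IG}}

\begin{document}

\title{A DIRECT PROOF FOR ALGEBRAIC ADVERSARIAL ATTACKS\\ ON INTEGRATED GRADIENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explanation of a neural network is hard to trust if it can be altered by a small perturbation that the network ignores. Simpson et al.\ attack integrated gradients in this way, using symmetries of the first layer, Lie theory and an equivariance identity. We replace their argument by one observation: these symmetries do not change the gradient at any time along the integration path. The change in the explanation is therefore the entrywise product of the perturbation with a fixed vector. This treats both of their attacks at once and decides exactly when they succeed. For almost every weight matrix, every such symmetry that moves the input changes every non-zero explanation.
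\end{abstract}

\section{Introduction}
Integrated gradients \cite{sty} explains a prediction of a neural network by sharing it among the input features, relative to a base-point. An adversarial example for such a method is a nearby input that has the same prediction and a different explanation.

Simpson et al.\ \cite{source} construct adversarial examples algebraically. Their main result \cite[Section 6, Examples 1 and 2]{source} concerns a network $F(x)=f(Wx+b)$. It asserts that small translations by vectors of $\ker W$ give adversarial examples at every base-point, and that small orthogonal transformations fixing the rows of $W$ do so at every non-zero base-point. Their argument computes a Lie algebra, bounds a matrix exponential, and uses equivariance to transfer the symmetry from the input to the base-point. The last step, that the two resulting attributions differ, is asserted without proof. It needs a non-degeneracy condition, as the unqualified statement is false (Examples~\ref{ex:position} and~\ref{ex:zero} below).

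This work makes two contributions:
\begin{enumerate}
\item We give one short proof for both attacks. It uses no Lie theory and no equivariance of the attribution, and it applies equally to non-orthogonal symmetries.
\item We prove the last step under a condition that is necessary and sufficient, so every true instance of the original statement is covered. The zero base-point need not be excluded.
\end{enumerate}

Section 2 reviews earlier work and Section 3 recalls integrated gradients. Section 4 defines the symmetries, and Section 5 writes down small ones. Section 6 proves the theorem and applies it to the usual base-points. Section 7 concludes. Only calculus and linear algebra are assumed.

\section{Adversarial Attacks on Explainability Models}
We use the notion of attack adopted in \cite{source}.

\begin{definition}\label{def:adv}
Fix a network $F$, an explainability model $\phi$, an input $x$ and $\varepsilon>0$. A point $\tilde x$ is an adversarial example if
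\begin{enumerate}
\item $\|\tilde x-x\|\le\varepsilon$ in the Euclidean norm,
\item $F(\tilde x)=F(x)$,
\item $\phi(F,\tilde x)\ne\phi(F,x)$.
\end{enumerate}
\end{definition}

Ghorbani et al.\ \cite{ghorbani} and Dombrowski et al.\ \cite{dombrowski} attack explanations by optimisation. The algebraic formulation is due to Simpson et al.\ \cite{source}. Their sequel \cite[Section 5.1]{sequel}, the only other treatment of this result that we know, extends the equivariance argument to further attribution methods. It takes as a hypothesis that the directions and base-points at which the attribution is unchanged form a set of measure zero. Theorem~\ref{thm:main} computes that set for integrated gradients.

Kindermans et al.\ \cite{kindermans} come closest to the idea used here. They shift the input, compensate in the bias, and note that the gradient is unchanged while the factor multiplying it carries the shift into the attribution. We apply this mechanism to shifts in $\ker W$. Every multiple of such a shift is invisible to the same network, so the mechanism works along the whole path from a fixed base-point.

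That shifts in $\ker W$ preserve the output is well known; see, for example, Chen et al.\ \cite{chen}. Crabb\'e and van der Schaar \cite{crabbe} distinguish invariant from equivariant explanations, a distinction that matters in Remark~\ref{rem:equiv}.

\section{Path Methods}
Let $F\colon\R^n\to\R$. A path method assigns to a unit vector $v$ the number $\int\langle\nabla F(\gamma(t)),v\rangle\langle\gamma'(t),v\rangle\,\dd t$, where $\gamma$ runs from a base-point $x'$ to the input $x$. Integrated gradients uses the straight path, whose velocity $x-x'$ is constant. In terms of the \emph{mean gradient}
\[
M(x,x'):=\int_0^1\nabla F\big((1-t)x'+tx\big)\,\dd t,
\]
the attribution in the direction $v$, and the vector of attributions in the standard basis $e_1,\dots,e_n$, are
\begin{equation}\label{eq:ig}
\begin{aligned}
\IG_v(x,x',F)&=\langle x-x',v\rangle\,\langle M(x,x'),v\rangle,\\
\IG(x,x',F)&=(x-x')\odot M(x,x').
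\end{aligned}
\end{equation}
Here $\odot$ is the entrywise product. We assume only that the clean explanation is defined, that is, the integrand of $M(x,x')$ exists for almost every $t$ and is integrable.

Clearly $M(x,x')\ne0$ whenever $\IG(x,x',F)\ne0$. For locally Lipschitz $F$ it is also enough that $F(x)\ne F(x')$, since the fundamental theorem of calculus gives the completeness identity \cite{sty}
\begin{equation}\label{eq:complete}
\langle x-x',M(x,x')\rangle=F(x)-F(x').
\end{equation}
A network with several outputs is explained one output at a time, and our results apply to each.

\section{The Symmetries of Neural Networks}
From now on $F(z)=f(Wz+b)$, where $W$ is a real $d\times n$ matrix, $b\in\R^d$ and $f\colon\R^d\to\R$. The two groups of symmetries in \cite{source} are
\[
K:=\ker W,\quad P_W:=\{g\in\GL_n(\R):Wg^t=W\}.
\]
They send an input $x$ to
\begin{equation}\label{eq:moves}
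\tilde x=x-u\ \ (u\in K)\quad\text{or}\quad\tilde x=g^tx\ \ (g\in P_W).
\end{equation}
In both cases $W\tilde x=Wx$, so $\tilde x-x\in K$. The theorem uses nothing else about these groups.

\begin{definition}
A matrix $W$ of rank $r$ is in general position if any $r$ of its columns are linearly independent.
\end{definition}

Almost every $d\times n$ matrix is in general position. Indeed, it suffices that no maximal minor vanishes, and each minor is a non-zero polynomial in the entries.

\section{Small Neural Network Symmetries}
Symmetries meeting a given tolerance can be written down directly. Let $p$ be the orthogonal projection of $x$ onto $K$.

\begin{proposition}\label{prop:small}
Let $K\ne0$ and $\varepsilon>0$. A point \eqref{eq:moves} with $0<\|\tilde x-x\|\le\varepsilon$ is produced by an element of
\begin{enumerate}
\item $K$, for every $x$;
\item $P_W$, if $x\ne0$;
\item $P_W\cap\On(n)$, if $p\ne0$ and $\dim K\ge2$.
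\end{enumerate}
\end{proposition}

\begin{proof}
For 1, take a short non-zero $u\in K$. For 2, take $g^t=\Id-ux^t/\|x\|^2$, which satisfies $Wg^t=W$, sends $x$ to $x-u$, and is invertible when $\|u\|<\|x\|$.

For 3, choose a plane $E\subseteq K$ containing $0$ and $p$. Let $R_\theta$ rotate $E$ through the angle $\theta$ and fix $E^\perp$. The image of $R_\theta-\Id$ lies in $K$, so $WR_\theta=W$. As $\theta$ varies, $R_\theta x$ traces a circle of radius $\|p\|$ in $x+E$. Take $g^t=R_\theta$ with $\theta\ne0$ small.
\end{proof}

The conditions in part 3 are needed. An element of $P_W\cap\On(n)$ fixes the row space $K^\perp$ pointwise. It therefore fixes $x$ if $p=0$, and sends $x$ to $x$ or $x-2p$ if $\dim K=1$.

\section{Algebraic Attacks on Integrated Gradients}
As in \cite{source}, we fix a base-point $x'$ and attack $\phi(F,\cdot)=\IG(\cdot,x',F)$. An adversarial example of the form \eqref{eq:moves} is called \emph{algebraic}. Write $M=M(x,x')$.

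\begin{theorem}\label{thm:main}
Let $\tilde x=x+h$ be any point of the form \eqref{eq:moves}, and let $v$ be a unit vector. Then $F(\tilde x)=F(x)$ and
\begin{align}
\IG(\tilde x,x',F)-\IG(x,x',F)&=h\odot M,\label{eq:diff}\\
\IG_v(\tilde x,x',F)-\IG_v(x,x',F)&=\langle h,v\rangle\langle M,v\rangle.\label{eq:diffv}
\end{align}
If $0<\|h\|\le\varepsilon$, the following hold.
\begin{enumerate}
\item $\tilde x$ is an algebraic adversarial example if and only if $h\odot M\ne0$.
\item If $M\ne0$, then $\IG_v$ changes for exactly those $v$ outside the two hyperplanes $h^\perp$ and $M^\perp$. If $M=0$, it changes for no $v$.
\item If $W$ is in general position, then $\tilde x$ is an algebraic adversarial example if and only if $M\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Wh=0$, we have $F(z+th)=F(z)$ for all $z$ and $t$. In particular $F(\tilde x)=F(x)$. Differentiating in $z$ gives $\nabla F(z+th)=\nabla F(z)$ whenever either side exists. At time $t$, the straight paths from $x'$ to $\tilde x$ and from $x'$ to $x$ differ by $th$. Hence $M(\tilde x,x')$ exists and equals $M$. Subtracting in \eqref{eq:ig} gives \eqref{eq:diff} and \eqref{eq:diffv}, and with them parts 1 and 2.

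For part 3 we must show that $h\odot M=0$ forces $M=0$. As $F$ is constant along $K$, its gradients lie in the row space $K^\perp$, so $M=W^tc$ for some $c\in\R^d$. If $h\odot M=0$, then $c$ is orthogonal to the columns $We_i$ with $h_i\ne0$. These columns are dependent, because $Wh=0$ and $h\ne0$. By general position there are more than $\operatorname{rank}W$ of them, and they span the column space. Thus $c$ is orthogonal to every column, and $M=0$.
\end{proof}

The last paragraph is the familiar support argument for a maximum distance separable code and its dual \cite[Chapter 11]{ms}.

Taking $u\in K$ or $g\in P_W\cap\On(n)$ in Theorem~\ref{thm:main} gives the two attacks of \cite{source}, and Proposition~\ref{prop:small} supplies such elements for every tolerance. Structured layers, such as convolutions, need not be in general position. Part 1 settles the existence of attacks for these as well.

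\begin{corollary}
Let $W$ be arbitrary. Suppose that $M_i\ne0$ for some $i$ with $e_i\notin K^\perp$. Then for every $\varepsilon>0$ some element of $K$ gives an adversarial example. So does some element of $P_W\cap\On(n)$, provided $p\ne0$ and $\dim K\ge2$. If there is no such $i$, no point \eqref{eq:moves} is an adversarial example.
\end{corollary}

\begin{proof}
Choose $u\in K$ with $u_i\ne0$. Its small non-zero multiples work by part 1. For rotations, let the plane $E$ of Proposition~\ref{prop:small} contain $u$. The points of $x+E$ with $i$-th coordinate $x_i$ form a line, which meets the circle $\{R_\theta x\}$ at most twice. So $h_iM_i\ne0$ for all small $\theta\ne0$. If there is no such $i$, then $h\odot M=0$ for all $h\in K$.
\end{proof}

The next two examples show that neither general position nor $M\ne0$ can be dropped from part 3.

\begin{example}\label{ex:position}
Let $W=(1,0,0)$ and $F(z)=z_1$. Then $M=e_1\ne0$, but $\IG(z,x',F)=(F(z)-F(x'))e_1$. Equal outputs have equal explanations, so there is no adversarial example at any base-point.
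\end{example}

\begin{example}\label{ex:zero}
Let $W=(1,1,1)$, which is in general position, and let $F(z)=(z_1+z_2+z_3)^2$ and $x=e_1$. At the base-point $x'=-e_1$ we have $M=0$, and both attacks fail. At $x'=0$ we have $M=(1,1,1)^t$, and every small non-trivial rotation about this vector succeeds. The orthogonal attack therefore can work at the zero base-point, contrary to the statement closing \cite[Section 6]{source}.
\end{example}

\begin{remark}\label{rem:equiv}
We did not need the equivariance identities of \cite[Proposition 8]{source}, but they can also be read from \eqref{eq:ig}. Let $Tz=gz+u$ with $g\in\On(n)$ and $u\in\R^n$. By the chain rule, replacing $(x,x',F)$ by $(Tx,Tx',F\circ T^{-1})$ multiplies both $x-x'$ and $M$ by $g$. Hence
\[
\IG_v(Tx,Tx',F\circ T^{-1})=\IG_{g^tv}(x,x',F).
\]
The direction $v$ moves even when the base-point does not, which is consistent with Example~\ref{ex:zero}.
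\end{remark}

We finish with the four base-points of \cite{sturmfels} that are considered in \cite{source}. Let $W$ be in general position and $F$ locally Lipschitz. By \eqref{eq:complete} and part 3, each point \eqref{eq:moves} with $0<\|h\|\le\varepsilon$ is adversarial simultaneously for all base-points with $F(x')\ne F(x)$.
\begin{enumerate}
\item \textbf{Zero.} The attack succeeds if $F(0)\ne F(x)$.
\item \textbf{Maximum distance.} It succeeds if the output at the chosen farthest point differs from $F(x)$.
\item \textbf{Uniform.} For $x'$ uniform on a box of positive volume, it succeeds almost surely if the level set $\{z:F(z)=F(x)\}$ has measure zero. This holds for every non-constant real analytic $F$.
\item \textbf{Gaussian.} The same is true for $x'=x+\sigma\xi$, with $\xi$ standard normal and $\sigma\ne0$, since $x'$ has a density.
\end{enumerate}
It matters that the base-point is held fixed. If the Gaussian base-point is recomputed from $\tilde x$ with the same noise, the whole path moves by $h$ and neither factor in \eqref{eq:ig} changes.

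\section{Conclusions and Future Work}
The algebraic attacks on integrated gradients follow from the fact that the mean gradient is constant along $\ker W$. This gives the change in the explanation in closed form, and hence an exact criterion for success. Definition~\ref{def:adv} asks only that the explanation change. By \eqref{eq:diff}, the largest change these attacks can achieve is $\varepsilon$ times the norm of the linear map $h\mapsto h\odot M$ on $\ker W$. Measuring this norm on trained networks would show how serious the attacks are in practice.

\begin{thebibliography}{10}
\small

\bibitem{sty}
M.~Sundararajan, A.~Taly and Q.~Yan, ``Axiomatic attribution for deep networks,'' in \emph{Proc.\ ICML}, 2017. arXiv:1703.01365.

\bibitem{source}
L.~Simpson, F.~Costanza, K.~Millar, A.~Cheng, C.-C.~Lim and H.~G.~Chew, ``Algebraic adversarial attacks on integrated gradients,'' arXiv:2407.16233, 2024.

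\bibitem{ghorbani}
A.~Ghorbani, A.~Abid and J.~Zou, ``Interpretation of neural networks is fragile,'' in \emph{Proc.\ AAAI}, 2019. arXiv:1710.10547.

\bibitem{dombrowski}
A.-K.~Dombrowski, M.~Alber, C.~J.~Anders, M.~Ackermann, K.-R.~M\"uller and P.~Kessel, ``Explanations can be manipulated and geometry is to blame,'' in \emph{Proc.\ NeurIPS}, 2019. arXiv:1906.07983.

\bibitem{sequel}
L.~Simpson, F.~Costanza, K.~Millar, A.~Cheng, C.-C.~Lim and H.~G.~Chew, ``Algebraic adversarial attacks on explainability models,'' arXiv:2503.12683, 2025.

\bibitem{kindermans}
P.-J.~Kindermans, S.~Hooker, J.~Adebayo, M.~Alber, K.~T.~Sch\"utt, S.~D\"ahne, D.~Erhan and B.~Kim, ``The (un)reliability of saliency methods,'' arXiv:1711.00867, 2017.

\bibitem{chen}
L.~Chen, S.~Li, B.~Huang, F.~Yang, Z.~Li, J.~Li and Y.~Luo, ``Contrasting adversarial perturbations: The space of harmless perturbations,'' arXiv:2402.02095, 2024.

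\bibitem{crabbe}
J.~Crabb\'e and M.~van der Schaar, ``Evaluating the robustness of interpretability methods through explanation invariance and equivariance,'' in \emph{Proc.\ NeurIPS}, 2023. arXiv:2304.06715.

\bibitem{ms}
F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{sturmfels}
P.~Sturmfels, S.~Lundberg and S.-I.~Lee, ``Visualizing the impact of feature attribution baselines,'' \emph{Distill}, 2020.

\end{thebibliography}

\end{document}
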